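\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Governing Equilibria with Many Parties: Lower Bounds for Downsian Competition for the Myerson Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Kishishita (2026), parties compete for uniformly distributed voters, are linked when their platforms are within distance $d$, and maximize their Myerson values. With two, three, or four parties, every $d\in(0,1/2)$ admits an equilibrium in which a government can form and all platforms lie within $d$ of one another. This paper bounds how much of that conclusion extends to many parties. As the number of parties $n$ grows, every pure-strategy equilibrium in which a government can form has platforms spanning at least $1/2-o(1)$ of the policy space, whatever $d$ is, and requires $d\geq(1-o(1))/n$. Both bounds also hold for approximate equilibria, in which relative gains from deviating vanish, and within that class one construction attains both. For large even $n$, an exact equilibrium in which a government can form exists whenever $6(\ln n)/n\leq d<1/2$.
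\begin{description}
\item[Keywords:] Downsian competition; Myerson value; government formation; party fragmentation; lower bound
\item[JEL classification codes:] D72; C71; C72
\end{description}
\end{abstract}

\newpage
\section{Introduction}

A party that wants to govern needs partners as well as votes, and it can find partners only among parties with similar platforms. \citet{kishishita} adds this consideration to the model of \citet{downs}. Two parties can negotiate directly when their platforms are at most $d$ apart, and each party maximizes its Myerson value in the resulting legislature. With two, three, or four parties, symmetric equilibria exist for every $d\in(0,1/2)$. In each of them a government can form, and no two platforms are more than $d$ apart. Making negotiation harder therefore produces moderation, and it never prevents government.

How far can these conclusions be extended? Kishishita leaves the case of five or more parties open, pointing to the difficulty created by chains of mediating parties. One might hope that even if a large party system has unattractive equilibria, it always has some equilibrium in which the parties gather near the median and can form a government. I show that it does not, and I measure the failure. Call a profile \emph{governing} if some connected coalition holds at least half of the seats. I keep the original model, including uniform voters and pure strategies, but impose no symmetry.

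The main result consists of two lower bounds. As the number of parties $n$ grows, every governing equilibrium satisfies
\[
\max_i x_i-\min_i x_i\ \geq\ \frac12-o(1)
\qquad\text{and}\qquad
d\ \geq\ \frac{1-o(1)}{n},
\]
where $x_i$ is the platform of party $i$. By the first bound, no choice of $d$ brings the outermost parties of a governing equilibrium appreciably closer together than the two quartiles of the electorate. By the second, if $d$ is a fixed fraction below $1/n$ and $n$ is large, then \emph{every} pure-strategy equilibrium is a deadlock in which all parties receive zero. The obstacle is strategic, since the parties could always form a government by adopting a common platform.

The bounds remain valid if parties ignore deviations whose relative gain tends to zero. My second result is that, for these approximate equilibria, neither constant can be improved. I construct a profile whose outermost parties approach $1/4$ and $3/4$ while $nd$ approaches one.

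The third result concerns exact equilibria. If $n$ is large and even and $d\geq6(\ln n)/n$, then placing the parties in equally spaced pairs is a strict, governing Nash equilibrium. For even $n$, the least communication compatible with government in exact equilibrium is thus determined up to a logarithmic factor.

\paragraph{Related literature}
The closest study is \citet{kishishita}, from which I take the model. I also reuse two deviations from its four-party analysis: a step outward from a shared platform, and a step inward that breaks a tie between two disconnected blocs. \citet{riviere} obtains moderation from coalition formation in a different model, and \citet{austen} study three parties that bargain noncooperatively after the election.

Second, the paper is related to dispersion results for objectives that depend only on votes \citep{eaton,cox87,cox90}. In that literature, a party exploits a neglected flank by locating just outside its outermost rival, and I borrow this deviation. Here it is not enough, because the votes on a flank can be nearly worthless when they are attached to the rest of the legislature by a long chain. The paired profile in my third result is the familiar vote-maximizing equilibrium of \citet{eaton}. What is new is that it is also an exact equilibrium for the Myerson value.

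Third, I draw on work on values of games with given weights and links \citep{shapleyshubik,myerson}, and in particular on the integral formula of \citet{owen}. \citet{brink} study games in which players communicate along a line. \citet{neyman} shows that Shapley values approach voting weights when all weights are small. That approximation does not settle exact equilibrium, which here turns on payoff differences of order $n^{-2}$.

\section{Model}
\subsection{Electoral Competition}
The parties $N=\{1,\ldots,n\}$ simultaneously choose platforms $x_i\in[0,1]$. Voters are uniform on $[0,1]$ and support the nearest platform. Parties with the same platform divide its voters equally. Party $i$'s share of votes, and hence of seats, is $m_i>0$, and $m(S)=\sum_{i\in S}m_i$. The \emph{span} of a profile is $\ell=\max_ix_i-\min_ix_i$.

\subsection{Communication Network and the Myerson Value}
Let $d\in(0,1/2)$. The graph $g$ links $i$ and $j$ when $|x_i-x_j|\leq d$. Let $q(z)$ be $1$, $1/2$, or $0$ according as $z$ is above, equal to, or below $1/2$. Writing $S/g$ for the set of components of the subgraph induced by $S$, the graph-restricted game is
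\[
v^g(S)=\sum_{Q\in S/g}q(m(Q)).
\]
Party $i$'s payoff $\mu_i$ is its Shapley value in $v^g$, that is, its expected marginal contribution when the parties arrive in uniformly random order.

\subsection{Equilibrium Concept}
A profile is \emph{governing} if $v^g(N)>0$, or equivalently if some party has a positive payoff. Otherwise it is \emph{deadlocked}. For $\theta\geq0$, a profile $x$ is a \emph{$\theta$-equilibrium} if
\[
\mu_i(z,x_{-i})\leq(1+\theta)\,\mu_i(x)\qquad\text{for all }i\in N\text{ and }z\in[0,1].
\]
A $0$-equilibrium is a pure-strategy Nash equilibrium. The tolerance is relative because the average payoff is at most $1/n$.

\section{Equilibrium}
I state the lower bounds first and then the two constructions. All proofs are in the Appendix.

\subsection{Lower Bounds}

\begin{proposition}\label{prp_lower}
For every $\eps>0$, there are $\theta>0$ and $n_0$ such that, for all $n\geq n_0$ and all $d\in(0,1/2)$, every governing $\theta$-equilibrium satisfies
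\[
\ell\geq\frac12-\eps\qquad\text{and}\qquad nd\geq1-\eps.
\]
In particular, both inequalities hold in every governing pure-strategy Nash equilibrium with $n\geq n_0$.
\end{proposition}

Thus, for large $n$ and $d<(1-\eps)/n$, all pure-strategy equilibria are deadlocked. This conclusion is not vacuous. If $n\geq9$ and $d<1/n$, the profile $x_i=(2i-1)/(2n)$ is a deadlocked equilibrium, because a deviator reaches at most two partners and its component holds at most $4/n$ of the seats.

Three deviations drive the result. A party can \emph{outflank} the outermost party and take the voters beyond it. It can \emph{copy} another party's platform and share that party's role as a go-between. Finally, a party that is the only bridge between its neighbors can \emph{cut and jump}: it abandons its position, disconnecting one wing, and outflanks the other wing.

If the span is below one half, every majority needs voters from a flank. A break in the network far from the median then rewards outflanking, while a break near the median rewards copying. When few parties are sole bridges, the proof shows that one of these rewards exceeds the payoff of some weak party. When many parties are sole bridges, one of them gains by cutting and jumping. The two bounds are connected, because covering a span of one half with $nd$ bounded below one requires many sole bridges.

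\subsection{Sharpness for Approximate Equilibria}

\begin{proposition}\label{prp_sharp}
For all sufficiently large $n$, there are $\theta_n\geq0$, $d_n\in(0,1/2)$, and a governing $\theta_n$-equilibrium of the $n$-party game with threshold $d_n$ such that
\[
\theta_n\to0,\qquad nd_n\to1,\qquad \min_ix_i\to\frac14,\qquad \max_ix_i\to\frac34.
\]
\end{proposition}

Hence neither $1/2$ nor $1$ can be replaced by a larger constant in the statement of Proposition \ref{prp_lower} for $\theta$-equilibria.

As in Kishishita's four-party equilibrium, adjacent platforms are exactly $d$ apart. Almost all parties stand in pairs in a central core, which holds slightly less than half of the seats. On each side, a tail of about $n^{3/4}$ single parties leads outward. The last party of each tail wins about a quarter of the vote, but its seats count only when the whole tail cooperates. The length of the tails is chosen so that outflanking this party is worth asymptotically the same as a place at the edge of the core. I do not claim that these profiles are exact equilibria.

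\subsection{Exact Equilibria}

\begin{proposition}\label{prp_exact}
For all sufficiently large even $n$ and all $d$ with $6(\ln n)/n\leq d<1/2$, the profile
\[
x^*=\left(\frac1n,\frac1n,\frac3n,\frac3n,\ldots,\frac{n-1}{n},\frac{n-1}{n}\right)
\]
is a governing, strict Nash equilibrium.
\end{proposition}

A party that moves between two adjacent platforms keeps its vote share of $1/n$, so a vote maximizer would be indifferent. However, the move makes the shares of some other parties unequal. This raises their combined power, and the deviator bears part of the cost. The loss is of order $n^{-2}$, which outweighs every effect of the network when $d\geq6(\ln n)/n$.

To summarize, let $d^*(n)$ be the infimum of the thresholds that admit a governing pure-strategy Nash equilibrium. Kishishita's results give $d^*(2)=d^*(3)=d^*(4)=0$. For large even $n$, Propositions \ref{prp_lower} and \ref{prp_exact} give
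\[
\frac{1-o(1)}{n}\ \leq\ d^*(n)\ \leq\ \frac{6\ln n}{n}.
\]

\section{Concluding Remarks}
With at most four parties, restrictive communication is compatible with both convergence and government. With many parties, a governing pure-strategy equilibrium must asymptotically cover half of the policy space, and sufficiently restrictive communication leaves only deadlock.

Three questions remain. First, the constants are shown to be sharp only for approximate equilibria. Exact equilibria might require a span close to one, or a threshold of order $(\ln n)/n$. Second, I have not constructed exact governing equilibria for large odd $n$. Third, the proof is asymptotic and does not identify the smallest $n$ for which $d^*(n)>0$.

\newpage
\appendix
\section{Omitted Proofs}

\subsection{Preliminaries}
Write $v$ for $v^g$. This game is monotone and takes values in $[0,1]$. Give the parties independent uniform arrival times in $[0,1]$, and let $S=S_t$ be the set of parties \emph{present} at time $t$. Throughout, $s=1-t$ is the probability of being absent. Conditioning on party $i$'s arrival time gives Owen's formula
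\[
\mu_i=\int_0^1I_i(t)\,dt,\qquad I_i(t)=\E\bigl[v(S_t\cup\{i\})-v(S_t\setminus\{i\})\bigr].
\]
I treat a deviation by $i$ as entry into the profile $x_{-i}$ of the other parties. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\begin{lemma}\label{lem_copy}
An entrant that copies the platform of party $j$ obtains at least $\int_0^1\min\{s,t\}I_j(t)\,dt$, where $I_j$ is computed before entry.
\end{lemma}

\begin{proof}
Let $c$ parties hold the platform before entry, and condition on which parties are present elsewhere. Both before and after entry, $v$ is the same nondecreasing function $f$ of the fraction of the platform's parties that are present. With $b_c(k)=\binom ckt^ks^{c-k}$, the entrant's expected marginal contribution is
\begin{equation}\label{eq_copy}
\sum_{k=0}^cb_c(k)\left[f\left(\frac{k+1}{c+1}\right)-f\left(\frac{k}{c+1}\right)\right].
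\end{equation}
Since $b_c(k)=sb_{c-1}(k)+tb_{c-1}(k-1)$, this is at least
\[
\min\{s,t\}\sum_{k=0}^{c-1}b_{c-1}(k)\left[f\left(\frac{k+2}{c+1}\right)-f\left(\frac{k}{c+1}\right)\right].
\]
Each bracket is at least $f((k+1)/c)-f(k/c)$. Hence the sum is at least $j$'s expected marginal contribution before entry.
\end{proof}

\begin{lemma}\label{lem_conn}
If $n\geq3$ and $\theta<1$, the graph of a governing $\theta$-equilibrium is connected.
\end{lemma}

\begin{proof}
If $\mu_i=0$, then $v(N\setminus\{i\})=v(N)>0$. Removing $i$ from the election lowers no other party's share, so some party has a positive value in $x_{-i}$. By Lemma \ref{lem_copy}, copying it gives $i$ a positive payoff. Thus all payoffs are positive, and every component holds at least half of the seats.

Suppose that there are two components. Each holds exactly half, so each of the $k\geq2$ members of the larger one obtains $1/(2k)$. Let its outermost member move into the gap between the components, very close to its own component. That component now has a strict majority with the deviator and less than half without it. The deviator obtains at least $1/k$, a contradiction.
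\end{proof}

Index the parties of a connected profile from left to right. Call $i\in\{2,\ldots,n-1\}$ a \emph{mediator} if $x_{i+1}-x_{i-1}>d$. These are the sole bridges of the main text. A mediator is alone at its platform, its absence separates the parties on its two sides, and any three mediators span more than $d$.

\subsection{Proof of Proposition \ref{prp_lower}}
An \emph{equilibrium sequence} is a sequence of governing $\theta$-equilibria with $n\to\infty$, $\theta\to0$, and arbitrary thresholds $d$. It suffices to show, for each $\eps\in(0,1/2)$, that no such sequence has $\ell\leq1/2-\eps$ throughout, and that none has $nd\leq1-\eps$ throughout. By Lemma \ref{lem_conn}, the profiles may be taken to be connected. I pass to subsequences freely, so that the bounded quantities under discussion converge. Implicit constants may depend on the sequence.

\begin{lemma}\label{lem_few}
No equilibrium sequence has $\ell\leq1/2-\eps$ and $o(n)$ mediators.
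\end{lemma}

\begin{proof}
Suppose otherwise. Some non-mediator $i\in\{2,\ldots,n-1\}$ has $\mu_i\leq(1+o(1))/n$. Write $y_1\leq\cdots\leq y_{n-1}$ for the profile $y=x_{-i}$. It is connected, has the same extreme platforms as $x$, and has $o(n)$ mediators. Moreover,
\begin{equation}\label{eq_entry}
\text{every entrant into $y$ obtains at most }2/n.
\end{equation}

\paragraph{Step 1: Flanks and windows.}
Let $H_L=y_1$ and $H_R=1-y_{n-1}$, so that $H_L+H_R\geq1/2+\eps$. The \emph{left entrant} locates just left of $y_1$, close enough to preserve the finitely many strict inequalities used below. The \emph{right entrant} is defined symmetrically. Denote their expected marginal contributions by $I_L$ and $I_R$. We have $H_L,H_R\leq1/2$, since otherwise one of them wins alone. Also $\ell>0$, since otherwise all platforms equal $1/2$ and the left entrant is pivotal unless it arrives first or last.

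Divide each party's share into its \emph{inner share}, from voters in $[y_1,y_{n-1}]$, and its \emph{outer share}. Because inner shares sum to $\ell<1/2$, the following statement and its mirror image hold.

\begin{quote}
(F) Suppose that a component of $S$ contains a leftmost party, contains no rightmost party, and has inner share $w$ with $H_L+w>1/2$. Then the left entrant's marginal contribution to $S$ is one.
\end{quote}

Let $\alpha$ be the last index at $y_1$ and $\beta$ the first index at $y_{n-1}$. Call $j$ a \emph{base} if $j\geq\alpha$ and $y_j+d<y_{n-1}$. Its \emph{window} is
\[
W_j=\{k>j: y_k\leq y_j+d\}=\{j+1,\ldots,r(j)\},\qquad c_j=|W_j|\geq1.
\]
Windows contain no party at an extreme platform. Every interval $(z,z+d]$ with $y_1\leq z<y_{n-1}-d$ contains a window. A window is \emph{empty} if all its members are absent, and there is a \emph{break} at $j$ if $j$ is present and $W_j$ is empty. When $\alpha$ and $\beta$ are present, the breaks are exactly the gaps between consecutive components of $S$. If $S$ meets every window, it is connected. Define
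\[
\lambda(s)=\sum_js^{c_j},\qquad M_j(s)=\frac{s^{c_j+1}}{c_j+1},
\]
where $j$ ranges over the bases. Let $\sigma$ be the largest $s\leq\eps/10$ with $\lambda(s)\leq1/4$.

\paragraph{Step 2: Two consequences of \eqref{eq_entry}.}
I claim that
\begin{align}
\sum_{j:\,y_j\in U}M_j(\sigma)&\leq\frac{64}{n}&&\text{for every interval $U$ of length }d,\label{eq_local}\\
\sum_{j:\,|y_j-1/2|>8s\ell+2d}M_j(s)&\leq\frac{16}{n}&&\text{for every }s\leq\sigma.\label{eq_far}
\end{align}
For $0<s\leq\sigma$, let $G_j$ be the event that
\begin{itemize}
\item[(i)] $\alpha$, $\beta$, $j$, and $r(j)+1$ are present, and $W_j$ is empty;
\item[(ii)] there is no other break;
\item[(iii)] the absent inner share outside $W_j$ is at most $8s\ell$, and the absent outer share is at most $8s$.
\end{itemize}
Given (i), a break at $k\neq j$ is impossible if $W_k$ meets $W_j$, and otherwise has probability at most $s^{c_k}$. So (ii) fails with conditional probability at most $1/4$. By Markov's inequality, so does (iii). Therefore $\Pr(G_j)\geq t^4s^{c_j}/2\geq s^{c_j}/4$. The events $G_j$ are disjoint, and on each of them $S$ has exactly two components.

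On $G_j$, the left component's inner share plus $H_L$ is at least $y_j-d-8s\ell$. The right component's inner share plus $H_R$ is at least $1-y_j-2d-8s\ell$. Thus (F) or its mirror image applies to every $j$ in \eqref{eq_far}, at the given $s$ and at all smaller values. Integrating $\sum_j\Pr(G_j)\leq I_L+I_R$ proves \eqref{eq_far}.

For \eqref{eq_local}, let $p$ be the last base in $U$, and take any base $j$ in $U$. On $G_j$, the coalition $S'=S\cup\{p,r(p)\}$ is connected. Indeed, $p$ equals or is linked to $j$, and $r(j)+1$ either lies in $W_p$ or equals $r(p)+1$. The share of $S'$ is at least $1/2+\eps-8s>1/2$, so $v(S')=1$. If neither version of (F) applies, both components of $S$ hold at most one half. They cannot both hold exactly one half, since some party is absent. In that case $v(S)\leq1/2$. Hence
\[
\frac14\sum_{j:\,y_j\in U}s^{c_j}\leq I_L+I_R+2\,\E[v(S')-v(S)]\leq I_L+I_R+2sI_p+\frac{2s}{t}I_{r(p)}.
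\]
Integrate over $s\leq\sigma$. By \eqref{eq_entry} and Lemma \ref{lem_copy}, the right side integrates to at most $(1+1+2+4)\cdot2/n$. This proves \eqref{eq_local}.

\paragraph{Step 3: $\sigma$ is bounded away from zero.}
Suppose that $\sigma\to0$, so that $\lambda(\sigma)=1/4$. If $c_j=1$, then $j+1$ is a mediator. Thus $\lambda(s)\leq o(n)s+ns^2$, and $n\sigma\to\infty$. Put $c^*=2\ln n/\ln(1/\sigma)\geq2$. Windows larger than $c^*$ contribute at most $1/n$ to $\lambda(\sigma)$, so
\begin{equation}\label{eq_mass}
\sum_{j:\,c_j\leq c^*}M_j(\sigma)\geq\frac{\sigma}{8c^*}.
\end{equation}

Next, I show that $c^*\ell/d\leq9n$. The successive bases $\alpha,r(\alpha),r(r(\alpha)),\ldots$ give $h$ disjoint windows, where $(h+1)d\geq\ell$. If $h<\sqrt n$, the inequality follows from $c^*=O(\ln n)$. Otherwise, at least $h/2$ of these windows have size at most $2n/h$. Then $(h/2)\sigma^{2n/h}\leq1/4$, which gives $c^*h\leq8n$ and again the inequality.

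Let $\delta=10^{-5}$. For $c_j\leq c^*$, we have $M_j(\sigma)\leq\delta^{-c^*-1}M_j(\delta\sigma)$. Apply \eqref{eq_far} with $s=\delta\sigma$ to the terms of \eqref{eq_mass} that it covers. The other bases lie in at most $16\delta\sigma\ell/d+5$ intervals of length $d$, to which \eqref{eq_local} applies. Multiplying by $c^*/\sigma$ yields
\[
\frac18\leq\frac{c^*(16\delta^{-c^*-1}+320)}{n\sigma}+9216\,\delta.
\]
The fraction on the right tends to zero. If $\sigma\leq n^{-1/2}$, this is because $c^*\leq4$ and $n\sigma\to\infty$. If $\sigma>n^{-1/2}$, it is because $c^*=o(\ln n)$ makes the numerator $n^{o(1)}$. Since $9216\,\delta<1/8$, we have a contradiction.

\paragraph{Step 4: Windows and extreme platforms are crowded.}
By Step 3 and \eqref{eq_local}, there is $\gamma>0$ such that every $c_j\geq\gamma\ln n$. I show the same for the number $c$ of parties at the rightmost platform. The leftmost platform is symmetric.

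Let $s\leq\sigma$. With probability at least $t-1/4-1/8\geq1/2$, party $\alpha$ is present, there is no break, and the absent outer share on the left is at most $8s$. This event does not involve the rightmost parties. On it, the other present parties form a connected coalition, which wins if all rightmost parties join. If (F) applies to this coalition, the left entrant is pivotal whenever all rightmost parties are absent, which has probability $s^c$. Otherwise the coalition is worth at most $1/2$, and \eqref{eq_copy} gives an entrant at the rightmost platform an expected marginal contribution of at least $s^c/2$. By \eqref{eq_entry}, $\int_0^\sigma s^c\,ds\leq12/n$. After decreasing $\gamma$, we get $c\geq\gamma\ln n$.

From now on, assume by symmetry that $H_L\geq H_R$. Then $H_L\geq(1-\ell)/2\geq1/4+\eps/2$.

\paragraph{Step 5: $d$ tends to zero.}
Suppose that $d$ is bounded away from zero. In an interval of length $d$, the $k$th base from the right has $c_j\geq\max\{k-1,\gamma\ln n\}$. Hence $\lambda(0.99)\to0$. So w.h.p.\ $S_t$ is connected and contains a leftmost party for all $t\geq0.01$.

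After the left entrant enters, no incumbent holds more than $1/4$. Indeed, a non-extreme party holds at most $\ell/2$, and an extreme one at most $1/(\gamma\ln n)$. Let $\tau$ be the first time at which the present incumbents hold more than $1/4-\eps/4$. They then hold at most $1/2-\eps/4$, and they have a majority together with the entrant. The incumbents hold at least $1/2$ in total, so Markov's inequality gives $\Pr(0.01<\tau\leq0.99)\geq1-0.08-0.04$. Given such a $\tau$, the share arriving in the next $\eps/1000$ units of time has mean at most $\eps/10$. It is therefore below $\eps/4$ with probability at least $0.6$. The entrant's payoff is thus bounded away from zero, contrary to \eqref{eq_entry}.

\paragraph{Step 6: Power concentrates near the median.}
Since $d\to0$, Step 4 shows that every incumbent's share is $o(1)$. By Chebyshev's inequality, w.h.p.\ the present share of every interval of indices is within $o(1)$ of $t$ times its total share. Monotonicity makes this uniform in $t$ and in the interval. This law of large numbers also holds for inner shares, for the incumbents after an entry, and conditionally on (i).

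Let $\bar\sigma\geq\sigma$ be the largest $s\leq0.4$ with $\lambda(s)\leq1/4$. For $s\leq\bar\sigma$, with probability at least $3/4-o(1)$, the set $S$ is connected and wins together with the left entrant. Without the entrant, it holds at most $t(1+\ell)/2+o(1)$. By \eqref{eq_entry}, we must therefore have
\[
\bar\sigma\leq\frac{\ell}{1+\ell}+o(1)\leq\frac13+o(1).
\]
In particular, $\lambda(\bar\sigma)=1/4$ and $\ell$ is bounded away from zero. Put $\bar t=1-\bar\sigma$ and $\bar z=\ell\bar\sigma/\bar t\leq\ell^2+o(1)$. Fix a sufficiently small constant $\eta>0$. Call a window \emph{central} if $|y_j-1/2|\leq\bar z+\eta$, and \emph{small} if $c_j\leq2\ln n$.

Repeat the proof of \eqref{eq_far} for $s\leq\bar\sigma$, with the law of large numbers in place of (iii). The modified event $G_j$ has probability at least $t^4s^{c_j}/2$. If $y_j>1/2+\bar z+\eta$, then (F) applies on it, because $1/2-H_L\leq\ell$ gives
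\[
H_L+t(y_j-H_L)\geq\frac12-s\ell+t(\bar z+\eta)\geq\frac12+t\eta.
\]
The other side is symmetric. Hence $\sum M_j(\bar\sigma)=O(1/n)$ over the non-central windows. Over the small non-central windows, it follows that
\[
\sum(\bar\sigma+\eta)^{c_j}=O\left(n^{2\eta/\bar\sigma}\,\frac{\ln n}{n}\right)\to0.
\]
Over the windows that are not small, this sum is at most $n\,2^{-2\ln n}\to0$. So w.h.p.\ only small central windows are empty at time $\bar t-\eta$.

The small central windows contribute $1/4-o(1)$ to $\lambda(\bar\sigma)$. Since $c_j\geq\gamma\ln n$, they contribute at least a positive power of $n$ to $\lambda(\bar\sigma+\eta)$. Group them by $j$ modulo $\lceil2\ln n\rceil$. Windows in one group are disjoint, and in some group the expected number of empty windows diverges. So w.h.p.\ some window is empty at time $\bar t-\eta$. Also $\lambda(\bar\sigma-\eta)\to0$, so w.h.p.\ none is empty at time $\bar t+\eta$.

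Now return to $x$, listing $i$ first among the parties at its platform. Each window gains at most one member. At most one window is new, and it contains the window of $y$ based at $i$'s predecessor. The preceding conclusions therefore hold for the windows of $x$, with $\bar z+2\eta$ in the definition of central. Let $Z$ be the union of the small central windows of $x$.

While one of these windows is empty and $t\leq\bar t+\eta$, w.h.p.\ every component holds at most
\[
(\bar t+\eta)\left(\frac12+\bar z+2\eta\right)+o(1)\leq\frac12-\eps\bar\sigma+O(\eta)+o(1)<\frac12.
\]
When the last of them is filled, w.h.p.\ $S$ is connected and holds at least $\bar t-\eta-o(1)>1/2$. Thus the pivotal party belongs to $Z$ w.h.p., and $\sum_{j\notin Z}\mu_j=o(1)$.

\paragraph{Step 7: A weak party deviates.}
The small windows based in one interval of length $d$ cover $O(\ln n)$ parties, because the first such window contains all the later bases. Hence $|Z|=O((\ln n)/d)$. The part of $[x_1,x_n]$ farther than $\bar z+2\eta+d$ from $1/2$ has length at least $\ell-2\ell^2-5\eta\geq\eps\ell$. It contains $\Omega(1/d)$ disjoint windows, and so $\Omega((\ln n)/d)$ parties outside $Z$. A positive fraction of all parties therefore lie outside $Z$, and one of them, $D$, has $\mu_D=o(1/n)$.

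In $x_{-D}$, all shares are $o(1)$, so w.h.p.\ $v(S_{0.4})=0$. At time $1-\bar\sigma/2$, w.h.p.\ every window of $x$ has a present member other than $D$, since $\lambda(\bar\sigma/2)\to0$. Hence w.h.p.\ $v(S_{1-\bar\sigma/2})=1$. It follows that, in $x_{-D}$,
\[
\sum_j\int_{0.4}^{1-\bar\sigma/2}I_j(t)\,dt=1-o(1).
\]
By Lemma \ref{lem_copy}, $D$ obtains at least $\bar\sigma/(3n)$ by copying some party. This is a contradiction.
\end{proof}

It remains to treat profiles with many mediators. Let $K$ be the number of mediators, and let $K_L$ and $K_R$ be the numbers strictly left and right of $1/2$. By symmetry, assume $K_L\leq K_R$. Let $\rho=\lim K_L/n$.

\begin{lemma}\label{lem_jump}
Suppose that $j$ is a mediator, that $\Omega(n)$ mediators lie in $(1/2,x_j)$, and that $x_{j+1}-x_1<1/2$. By moving just left of $x_1$, party $j$ obtains a payoff $\mu_j'$ with $\liminf n\mu_j'\geq1/\rho$, where $1/0=\infty$.
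\end{lemma}

\begin{proof}
The hypotheses imply $x_1>0$, so the move is possible. It separates parties $1,\ldots,j-1$ from parties $j+1,\ldots,n$, and leaves each group with less than half of the seats. Thus every coalition without $j$ is worth zero.

Let $j'$ be the $\lceil\sqrt n\rceil$th mediator right of $1/2$, so that $x_{j'}\geq1/2+(\sqrt n/2-1)d$. Fix $u>0$ and set $s=u/n$. With probability $e^{-u\rho}+o(1)$, party $1$ and all mediators up to $j'$ are present. W.h.p.\ no two consecutive parties are absent, since $ns^2\to0$. The absent share among $1,\ldots,j'$ has mean at most $snd=ud$, so it is w.h.p.\ at most $n^{1/4}d$. On these events, the deviator and the present parties among $1,\ldots,j'$ are connected and hold at least $x_{j'}-n^{1/4}d>1/2$. Fatou's lemma gives $\liminf n\mu_j'\geq\int_0^\infty e^{-u\rho}\,du$.
\end{proof}

In the original profile, a mediator $j$ right of $1/2$ has a positive marginal contribution only if all mediators in $(1/2,x_j)$ are present. Otherwise its component holds less than half. I use this observation to exclude two cases.

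\paragraph{Case 1: $\ell<1/2$ and $K=\Omega(n)$.}
Let $j$ be the rightmost mediator. Its marginal contribution is zero if all other parties are present, since those on its left already win. Hence $I_j\leq t^{K_R-1}-t^{n-1}$, and
\[
n\mu_j\leq\frac{n}{K_R}-1.
\]
By Lemma \ref{lem_jump} and $K_L\leq K_R$, party $j$ can obtain $n\mu_j'\geq n/K_R-o(1)$. Since $n/K_R$ is bounded, this contradicts $\theta\to0$.

\paragraph{Case 2: $\ell\geq1/2$ and $nd\leq1-\eps$.}
In any connected profile, consider a closed subinterval of $[x_1,x_n]$ that has length $L$ and contains $K'$ mediators. It contains at most $n-K+K'$ parties. Summing $x_{i+1}-x_{i-1}$ over all but the first and last of them gives at least $2L-6d$. Each term is at most $d$, or $2d$ for a mediator. Therefore
\begin{equation}\label{eq_count}
\frac{2L}{d}-6\leq n-K+2K'.
\end{equation}
Here $1/d\geq(1+\eps)n$ and $K\geq2K_L$. So every such interval of length $1/2$ contains at least $K_L+\eps n/3$ mediators.

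Let $j$ be the third mediator from the right in $[x_1,x_1+1/2]$. At least $\eps n/4$ mediators lie in $(1/2,x_j)$. Thus Lemma \ref{lem_jump} applies, and $I_j\leq t^{\eps n/4}$.

To bound $\mu_j$ more precisely, fix $u$ and set $s=u/n$. Since $d\geq1/(2n)$, the total absent share has mean at most $2ud$. If all mediators left of $1/2$ are present, the argument of Lemma \ref{lem_jump} shows that, outside an event of probability $o(1)$, the parties up to $j'$ win without $j$.

Otherwise, let $i$ be the rightmost absent mediator left of $1/2$, and suppose that it is the $k$th one counting leftward from $1/2$. Party $j$ has a positive marginal contribution only if all other mediators in $(x_i,x_i+1/2)$ are present. Indeed, an absent one would lie at or right of $1/2$, and every component right of $i$ would then hold less than half. If $x_i+1/2\leq x_n$, this open interval contains at least $K_L+\eps n/3-2$ mediators. If not, it contains at least $K_R+k-1\geq K_L+k-1$. Thus
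\[
I_j\leq o(1)+\sum_{k=1}^{K_L}s\,t^{K_L+\min\{k,\,\eps n/3\}-3}.
\]
Using the dominating bound $I_j\leq e^{-\eps u/4}$, we obtain
\[
\limsup n\mu_j\leq\int_0^\infty\!\!\int_0^\rho ue^{-u(\rho+\min\{z,\eps/3\})}\,dz\,du=\int_0^\rho\frac{dz}{(\rho+\min\{z,\eps/3\})^2}<\frac1\rho.
\]
Together with Lemma \ref{lem_jump}, this contradicts $\theta\to0$.

\medskip
Lemma \ref{lem_few} and Case 1 exclude $\ell\leq1/2-\eps$ for every $\eps$. Hence every equilibrium sequence has $\ell\geq1/2-o(1)$. If it also has $nd\leq1-\eps$, then \eqref{eq_count} with $L=\ell$ gives $K\geq\eps n/2$, and Case 1 or Case 2 applies along a subsequence. This proves both bounds.\hspace*{\fill}$\Box$

\subsection{Proof of Proposition \ref{prp_sharp}}

\paragraph{Step 1: The profile.}
Let
\[
a=\lfloor n^{5/8}\rfloor,\quad k=\lfloor(na^2/6)^{1/3}\rfloor,\quad C=\lfloor n/2\rfloor-k,\quad T=C+a+\frac14,\quad d=\frac1{2T}.
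\]
Then $k$ is of order $n^{3/4}$, and $n/(2k^3)\sim3/a^2$. Use consecutive \emph{sites} exactly $d$ apart. The \emph{core} consists of $C$ sites centered at $1/2$, with two parties each. The two \emph{tails} extend it by $k$ sites and by $n-2C-k\in\{k,k+1\}$ sites, with one party each. The \emph{depth} of a tail site is its distance from the core in units of $d$. The profile is connected, $nd\to1$, and the two end parties approach $1/4$ and $3/4$.

Measure shares in units of $d$, and call them weights. Half of the seats have weight $T$, and each site other than the two ends has weight one. A site is \emph{occupied} if some party there is present, and \emph{empty} otherwise. In this description, count the party whose payoff is being computed as present. Let $A$ and $B$ be the lengths of the runs of occupied tail sites that start at the left and right edges of the core. Let $J$ be the number of absent core parties. If no core site is empty and neither run reaches an end, the core's component has weight
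\begin{equation}\label{eq_weight}
C+A+B-J/2.
\end{equation}

Fix $u>0$ and set $s=u/a$. W.h.p.\ no core site is empty, since $ns^2\to0$. The binomial variable $J$ has mean $(1+o(1))un/a$, which diverges but is $o(a)$. It is odd with probability $1/2+o(1)$. The runs are independent geometric variables, truncated far beyond $a$. Hence, for any integers $L,L'\sim a$,
\begin{equation}\label{eq_runs}
\Pr(A\leq L,\ A+B\geq L')\to ue^{-u},\qquad \Pr(A+B=L)\sim Ls^2t^L\sim s\,ue^{-u}.
\end{equation}
Note that $\int_0^\infty s\,ue^{-u}\,ds=2/a^2$.

\paragraph{Step 2: Every party obtains at least $(3-o(1))/a^2$.}
Consider a core party, say at or right of $1/2$, and set $s=u/a$. If no core site is empty, the party is pivotal in two disjoint events.

In the first, its partner is absent, $A\leq a$, and $A+B\geq a+J/2+1$. The component wins, and removing the party splits it into pieces of weight below $T$. In the second, its partner is present, $J$ is odd, and $A+B=a+(J+1)/2$. The component then weighs $T+1/4$ with the party and $T-1/4$ without it. By \eqref{eq_runs}, these events have total probability $(3/2+o(1))\,s\,ue^{-u}$. Fatou's lemma gives the claim.

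Now consider a party in a tail, say the left one. Fix a small $\eta>0$ and set $s=u/k$. With probability $(1+o(1))e^{-u}(1/4-2\eta)ns^2$, the whole tail is present, exactly one core site is empty, that site lies in $[1/2+\eta,3/4-\eta]$, and $J=o(n)$. The left component then wins. Removing the party leaves pieces with shares at most $1/4+o(1)$ and $1/2-\eta+o(1)$. Integrating and letting $\eta\to0$ gives a payoff of at least $(1-o(1))n/(2k^3)=(3-o(1))/a^2$.

\paragraph{Step 3: Shallow tail parties obtain much more.}
Put $\Lambda=n/a$ and $\omega=\ln\ln n$. Call a tail party \emph{shallow} if its depth is at most $a+\omega\Lambda$. For $s=u/a$ with $u\in[8\omega,8\omega+1]$, w.h.p.\ no core site is empty and $6\omega\Lambda\leq J\leq a$. Suppose also that the run in the party's own tail has length at least $2a$, and that the other run has length at most $\Lambda$. By \eqref{eq_weight}, a shallow party is then pivotal. The conditions on the runs have probability $\Omega(e^{-16\omega}\Lambda/a)$. Hence $a^2\mu_i=\Omega(\Lambda/(\ln n)^{16})\to\infty$.

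It now suffices to show that every deviation yields $O(a^{-2})$, and that a deviation by a party that is not shallow yields at most $(3+o(1))/a^2$. All estimates below are uniform in the deviation.

The departure of a deviator $D$ leaves one core site with a single party, shortens a tail by one site, or \emph{severs} a tail. In the last case, no location other than the original one reconnects the tail. The detached part holds less than half of the seats, so it can be ignored, as can deviations that isolate $D$ or attach it to that part.

\paragraph{Step 4: $D$ locates at or beyond the end of an unsevered tail.}
Say that this is the left tail. A positive marginal contribution requires at least $k-2$ specified tail parties to be present. If no core site is empty and $J\leq k$, the coalition then wins without $D$. If a core site at or left of $1/2$ is empty, $D$'s component loses. Thus
\[
I_D\leq t^{k-2}\left(\frac C2s^2+s+\Pr(J>k)\right),
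\]
where the term $s$ allows for a core site with one party. The product $t^{k-2}\Pr(J>k)$ is $e^{-\Omega(\sqrt n)}$ for all $s$. To see this, use a Chernoff bound if $s\leq k/(2n)$, and the factor $t^{k-2}$ otherwise. The payoff is therefore at most $(1+o(1))C/k^3+O(k^{-2})=(3+o(1))/a^2$.

\paragraph{Step 5: A bound for all other deviations.}
Now $D$ has weight $w\leq1$. A positive marginal contribution requires its component to weigh at least $T$. It also requires one of two events. Either $D$ is a \emph{bridge}, meaning that its removal disconnects the component, or the component is \emph{critical}, meaning that its weight lies in $[T,T+w]$.

A party located between sites has mutually linked neighbors. So $D$ can be a bridge only at a site whose incumbents are all absent. Moreover, weight at least $T$ requires $A+B\geq a-O(1)$. The bridge event therefore has probability $O(st^{a/4})$.

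Suppose that a critical component contains an end party. Then either $J>k$ or the component stops at an empty core site. Read the core sites in order from that end. Each occupied site adds weight at least $1/4$, so there are only $O(1)$ sites at which stopping would make the component critical. Each is empty with conditional probability at most $s$. This case has probability $O(st^{k-2})+e^{-\Omega(\sqrt n)}$, and its integral is $O(k^{-2})=o(a^{-2})$. I disregard it from now on.

Suppose that a critical component contains no end party, and condition on the core. Then $A+B$, or one of $A$ and $B$ if a core site is empty, is restricted to $O(1)$ values $L\geq a-O(1)$. Allowing for a severed tail, each value has probability at most $((L+1)s^2+2s)t^{L-1}=O(st^{a/4})$. The one exception is a component that runs from an empty core site to the last site of a severed tail. That tail then has length at least $a-O(1)$, and reading the core from its side, as above, again gives probability $O(st^{a/4})$.

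Thus every deviation yields $O(a^{-2})$. The bound $O(st^{a/4})$ also permits dominated convergence in $u=as$.

\paragraph{Step 6: The constant.}
Let $D$ not be shallow, fix $u$, and set $s=u/a$. We may assume that no core site is empty, that $J\leq\omega\Lambda$, and that a critical component does not reach the last site of a severed tail. The following observations show that the excluded events add $o(a^{-2})$ to the payoff.

First, the excluded states of the core have probability $o(1)$. Conditional on them, the events of Step 5 have probability $O(s)$, apart from a bridge in the core and the exception noted there. A bridge at a core site with two incumbents has probability at most $s^2$. In the exception, $D$ has left a tail, so every core site has two incumbents and is empty with probability at most $s^2$. That event thus has probability $O(s^2)$. Second, if no core site is empty and $J\leq\omega\Lambda$, a component reaching the last site of a severed tail weighs at least $T+\omega\Lambda/2-O(1)$, so it is not critical.

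Suppose that $D$ joins a tail site. If the incumbent is absent, a positive contribution requires that the opposite run have length at most $a+o(a)$ and that $A+B\geq a-O(1)$. If the incumbent is present, \eqref{eq_weight} must equal $T+1/4$. This requires $J$ to be odd and fixes $A+B$. By \eqref{eq_runs}, the total probability is at most $(3/2+o(1))\,s\,ue^{-u}$. The payoff is at most $(3+o(1))/a^2$.

Suppose instead that $D$ joins two incumbents in the core or locates between sites. Only critical components matter. If $D$ stays in the gap it created, its component is not critical, by the second observation above. Otherwise $w\leq1/2$. The probability that the component is critical and a run ends within one site of $D$ is $O(s^2)$. Outside that event, the state of the core leaves at most one critical value of $A+B$. By \eqref{eq_runs}, the payoff is at most $(2+o(1))/a^2$.

Comparing these bounds with Steps 2 and 3 shows that the profile is a $\theta_n$-equilibrium with $\theta_n\to0$.\hspace*{\fill}$\Box$

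\subsection{Proof of Proposition \ref{prp_exact}}
The profile is connected, and hence governing.

\paragraph{Step 1: The network is negligible.}
Let $\varphi_i$ be the Shapley value of the unrestricted game $S\mapsto q(m(S))$. I claim that $\mu_i=\varphi_i+o(n^{-2})$, both at $x^*$ and uniformly over the deviations of $i$.

The two games differ only on disconnected coalitions that hold at least half of the seats. Such a coalition has at least $n/2-O(1)$ members, which is exponentially unlikely for $t\leq0.4$. If $S\cup\{i\}$ or $S\setminus\{i\}$ is disconnected, then at least $nd-4$ consecutive parties other than $i$ are absent. For $t\geq0.4$, this has probability at most $n(0.6)^{nd-4}=O(n^{-2.06})$. The claim follows.

At $x^*$, every party has $\varphi_i=1/n$. It therefore suffices to show that every deviation lowers $\varphi_i$ by at least $(1/4-o(1))/n^2$.

\paragraph{Step 2: A formula.}
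Measure weights in units of $1/n$, so that half of the seats have the integer weight $n/2$. After a deviation, all parties have weight one except for $r\leq5$ \emph{special} parties. Fix a special party $j$ and a set $Q$ of other special parties. For $h=n/2+O(1)$, the probability that $j$'s predecessors consist of $Q$ and $h$ ordinary parties is
\[
\frac1n\binom{n-r}{h}\Big/\binom{n-1}{h+|Q|}=\frac{2^{-(r-1)}+o(1)}{n}.
\]
Other values of $h$ give no marginal contribution. Let $w_j$ and $w(Q)$ denote weights, and put $\psi(w)=(\lfloor w\rfloor+\lceil w\rceil)/2$. Summing over $h$ gives
\[
\varphi_j=\frac{b_j+o(1)}{n},\qquad b_j=2^{-(r-1)}\sum_Q\bigl[\psi(w(Q)+w_j)-\psi(w(Q))\bigr].
\]
A party of weight two has $b_j=2$ and does not affect the other coefficients. By symmetry and efficiency, each ordinary party obtains
\begin{equation}\label{eq_ordinary}
\frac{1-\sum_j\varphi_j}{n-r}=\frac1n-\frac{\sum_jb_j-r+o(1)}{n^2},
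\end{equation}
where the sums run over the special parties.

\paragraph{Step 3: Deviations.}
There are five cases. Within each, the voting game does not depend on the exact location, so the error terms are uniform.

\emph{Case 1: between its own platform and an adjacent one.} The deviator has weight one. Its former partner has weight $1+2z$, and the two adjacent parties have $1-z$ each, where $0<z<1/2$. Their coefficients are $7/4$, $3/4$, and $3/4$. Thus $\sum_jb_j-r=1/4$ in \eqref{eq_ordinary}.

\emph{Case 2: between two other adjacent platforms.} The deviator has weight one, and its former partner has weight two. The four neighbors have weights $1-z,1-z,1-z',1-z'$, where $z,z'>0$ and $z+z'=1/2$. On sets of $0,1,2,3,4$ neighbors, $\psi$ takes the values $0,\frac12,\frac32,\frac52,3$. Each neighbor therefore has coefficient $7/8$, and $\sum_jb_j-r=1/2$.

\emph{Case 3: at another platform.} The deviator is one of three parties of weight $2/3$. On sets of $0,1,2,3$ of them, $\psi$ takes the values $0,\frac12,\frac32,2$. The deviator's coefficient is $3/4$.

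\emph{Case 4: outside an extreme platform other than its own.} The deviator has weight $1-z$, and the two extreme parties have $(1+z)/2$ each, where $0<z\leq1/2$. The values of $\psi$ are as in Case 3, so the deviator's coefficient is $3/4$.

\emph{Case 5: outside its own extreme platform.} The deviator has weight $1-z$ and its former partner has $1+z$, where $0<z\leq1/2$. The deviator's coefficient is $1/2$.

The loss is at least $(1/4-o(1))/n^2$ in Cases 1 and 2, and at least $(1/4-o(1))/n$ in the other cases. By Step 1, every deviation strictly lowers the Myerson value when $n$ is large.\hspace*{\fill}$\Box$

\end{document}
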